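# Which State-Space Models Are Well Conditioned for Every Convex Loss?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Kalman smoothers combine a state-space model, possibly with singular covariance, with a convex loss of the user's choice. We ask which models give stable estimates on long records, whatever loss is chosen. For time-invariant models with one noise source and one sensor we give a complete answer. The worst-case Lipschitz constant on $N$ samples is $O(N)$ if the transfer function is $gz^s(1+\alpha z^m)/(1+\beta z^d)$ with $\alpha,\beta\in\{0,\pm1\}$. For every other model it is exponentially large in $N$. We also determine when diagonal rescaling removes this growth.

The same constant fixes the worst-case local rate of Douglas–Rachford splitting. For the constant-velocity model, ordinary Huber losses already show the effect. Changing an early measurement by $O(2^{-N/3})$ can move a late estimate by a constant. On Gaussian data drawn from the model, a polynomially small change to one measurement does so with high probability.

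## 1 Introduction

Consider estimating the states of the linear model

$$
x_k=Gx_{k-1}+B(c_k+u_k),\qquad y_k=Hx_k+t_k,\qquad k=1,\dots,N, \tag{1}
$$

from measurements $y_k$ and known inputs $c_k$. The initial state is known, and we set $x_0=0$. The errors $u_k$ and $t_k$ are normalized, so the process covariance is $Q=BB^T$. With $z$ the delay, the transfer function is

$$
h(z)=H(\mathrm{Id}-zG)^{-1}B=\sum_{k\ge0}h_kz^k .
$$

**Singular Models.** When one disturbance drives several states, $Q$ has rank one. Jonker, Aravkin, Burke, Pillonetto and Webster [11] treat such models by solving

$$
\min_{u,t,x}\ \rho(u,t)\quad\text{subject to (1)}. \tag{2}
$$

We take $\rho$ to be a sum of closed proper convex functions of single coordinates. Two losses from [11] will recur. The Huber loss $\rho_\kappa$ vanishes at $0$ and has derivative $\mathrm{clip}_\kappa(a)=\max(-\kappa,\min(a,\kappa))$. The Huberized Vapnik loss is $\rho_\kappa(\max(|a|-\epsilon,0))$, with $\epsilon>0$.

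**Conditioning.** The method of [11] factors one matrix that depends only on the model, and then accepts any loss with a computable prox. Its local rate is reported to be independent of the conditioning of that matrix [11, 12]. This raises a question about the model alone: *when is (2) well conditioned on long records for every loss?*

**Contribution.** Call a scalar $h$ a *network model* if

$$
h(z)=g\,z^s\,\frac{1+\alpha z^m}{1+\beta z^d},\qquad g\ne0,\quad \alpha,\beta\in\{0,\pm1\}, \tag{3}
$$

with integers $s$ and $m,d\ge1$. Our main result is that network models have worst-case Lipschitz constant $O(N)$, while all other scalar models have an exponentially large one. No intermediate growth occurs, and stability of $G$ does not help. The DC motor, particle and navigation models of [11] are all exponential.

Section 2 reviews earlier work. Section 3 gives the classification, and Section 4 derives its consequences for Douglas–Rachford splitting (DRS). Section 5 applies it to standard models. Section 6 treats Huber losses.

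## 2 Related Work

**Decay of sensitivity.** Shin and Zavala [16] show that perturbations in dynamic optimization decay exponentially in time. Their hypotheses include a uniform second-order condition. Losses with linear pieces on both errors, as in [2, 8, 11], need not satisfy it.

**Weight-independent condition numbers.** The constant we use is the measure $\bar\chi$ of Stewart [17] and Todd [19]; see also [14]. Its link with Hoffman constants is known [15]. Theorem 3.1 combines these ideas with the exchange argument from proximity theory [10], and we include it to make the paper self-contained.

**Circuit imbalance.** Up to polynomial factors, $\bar\chi$ equals the circuit imbalance [6, 7]. Signed graphs have imbalance at most two [7, Theorem 3.10], which is the reason network models behave well. Our contribution is the converse. Bondar and Vavasis [4] recently exhibited a natural family whose imbalance stays exponential under optimal rescaling. Theorem 3.2 decides this property for every lower triangular rational Toeplitz family.

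**Toeplitz minors and sampling.** Toeplitz matrices whose minors are all nonnegative are classified in [1]. That concerns signs, and we know of no corresponding classification by conditioning. Our proof exploits the fact, familiar from [3], that sampling can create zeros off the unit circle.

**Rates of splitting methods.** Local DRS rates at nondegenerate solutions are described in [13]. A first-order method for linear programming is analyzed through circuit imbalance in [5]. Section 4 follows these lines and uses the proximal-point form of [9].

## 3 Conditioning of Singular Kalman Smoothing

Let $T_N(h)=(h_{i-j})_{i,j=1}^N$, with $h_k=0$ for $k<0$. For any matrix $T$, put $L(T)=\{(u,-Tu)\}$. Eliminating $x$ turns (2) into

$$
\min\ \rho(e)\quad\text{s.t. } e=(u,t)\in\xi+L,\qquad \xi=(-c,y),\quad L=L(T_N(h)). \tag{4}
$$

Write $S(\xi)$ for the set of minimizers with finite loss. Norms are Euclidean unless indicated.

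A set $I$ of coordinates is a *basis* if $v\mapsto v_I$ is a bijection from $L$ to $\mathbb R^I$. Let $\Pi_Ie$ be the vector of $L$ that agrees with $e$ on $I$. Define

$$
\chi(T)=\max_I\|\Pi_I\|,\qquad \chi^*(T)=\inf_{D_1,D_2}\chi(D_1TD_2),
$$

where $D_1,D_2$ are positive diagonal matrices. For $T=T_N(h)$ we write $\chi_N$ and $\chi_N^*$. We use three standard facts.

- **(P1)** Every projection $\Pi\ne0,\mathrm{Id}$ has $\|\mathrm{Id}-\Pi\|=\|\Pi\|$ [18]. The basis projections of $L^\perp$ are the maps $(\mathrm{Id}-\Pi_I)^T$, so $L^\perp$ has the same constant as $L$.
- **(P2)** Passing to a submatrix cannot increase $\chi$ or $\chi^*$. Indeed, a basis for the submatrix, together with the deleted input coordinates, is a basis for $T$.
- **(P3)** $\chi(T)\ge\max(1,\|T\|)$. If $T$ is invertible, then $\chi(T^{-1})=\chi(T)$.

**Theorem 3.1 (Sensitivity).** *For every loss $\rho$, every $e\in S(\xi)$, and every $\xi'$ with $S(\xi')\neq\emptyset$,*

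$$
\operatorname{dist}(e,S(\xi'))\le\chi_N\|\xi-\xi'\|.
$$

*Equality occurs for some $\xi\ne\xi'$ when all coordinates carry any fixed Huberized Vapnik loss. The constant $\chi_N$ is also the supremum of the gains of weighted least squares smoothers over positive diagonal weights.*

The proof is in the Appendix. The last statement says that $\chi_N$ is also the worst gain of the classical smoother over all time-varying noise variances.

**Theorem 3.2 (Classification).** *Let $h\neq0$ be a scalar transfer function.*

1. *If $h$ is a network model, then $\chi_N\le3\max(|g|,|g|^{-1})N$, and the order $N$ is exact unless $h$ is a monomial. Otherwise there is $\theta>1$ with $\chi_N\ge\theta^N$ for all large $N$.*
2. *If $h(rz)$ is a network model for some $r>0$, then $\chi_N^*\le3N$. Otherwise there is $\theta>1$ with $\chi^*_N\ge\theta^N$ for all large $N$.*

The proof rests on two lemmas, both proved in the Appendix. The first reads the poles from a corner of the Toeplitz matrix.

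**Lemma 3.3.** *Let $f$ be a real rational function with $f(0)\ne0,\infty$ and a pole $\lambda\in\mathbb C$. There are $n$ and $0\ne u\in\mathbb R^n$ such that, for large $N$, the lower left $n\times n$ corner $C_N$ of $T_N(f)$ is invertible and $\|C_Nu\|\asymp|\lambda|^{-N}$.*

A *section* of a rational function with Laurent expansion $\sum f_kz^k$ at $0$ is a function $\sum_kf_{j+\ell k}z^k$, where $\ell\ge1$ and $j\in\mathbb Z$. Sections are rational.

**Lemma 3.4 (Rigidity).** *Let $\mathcal F$ be a set of nonzero real rational functions that is closed under multiplication by nonzero monomials $gz^s$, under $f\mapsto1/f$, and under taking nonzero sections. Suppose all poles of its members in $\mathbb C\setminus\{0\}$ lie on the unit circle. Then every member has the form (3).*

*Proof of Theorem 3.2.*

**Upper bounds.** For a network model, $L$ is parametrized bijectively by $a\in\mathbb R^N$, through the coordinates

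$$
a_k+\beta a_{k-d},\qquad -g(a_{k-s}+\alpha a_{k-s-m}),
$$

where $a_j=0$ for $j\le0$. View each coordinate in a basis $I$ as a signed edge on $\{1,\dots,N\}$, or as a half-edge if it involves only one variable.

Every connected component contains a half-edge or a cycle whose homogeneous equations force $a_j=-a_j$. Otherwise a vector with entries $\pm1$ on that component would give a nonzero $v\in L$ with $v_I=0$.

Following a shortest path to the half-edge or cycle expresses $a_k$ as a combination of distinct edge values with coefficients $\pm1$ or $\pm\frac12$. Hence $|a_k|\le\max(1,|g|^{-1})\|v_I\|_1$, and

$$
\|v\|\le2\sqrt{1+g^2}\,\|a\|\le3\max(|g|,|g|^{-1})N\|v_I\|.
$$

Changing $g$, or replacing $h(z)$ by $h(rz)$, is a diagonal rescaling up to sign. This gives the bound in part 2.

For exactness, remove the delay from $h$. If the result is not constant, it or its reciprocal has coefficients that are eventually periodic and not eventually zero. The corresponding Toeplitz matrix has a constant nonzero square submatrix of size proportional to $N$. Now use (P2) and (P3).

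**Lower bound in part 1.** Write $e^{o(N)}$ for a positive quantity whose logarithm is $o(N)$ in absolute value. For rational $f\neq0$, choose $s$ so that $\tilde f=z^{-s}f$ has $\tilde f(0)\ne0,\infty$. Call $f$ *balanced* if, along some sequence $N\to\infty$, there are positive vectors $p,q\in\mathbb R^N$ with

$$
\chi\big(\operatorname{diag}(q)\,T_N(\tilde f)\operatorname{diag}(p)^{-1}\big)=e^{o(N)}, \tag{5}
$$

such that, for each fixed $k$, the first $k$ and last $k$ entries of $p$ and $q$ are $e^{o(N)}$.

We check that the balanced functions satisfy the hypotheses of Lemma 3.4. Monomial factors are harmless. For reciprocals, use $T_N(1/\tilde f)=T_N(\tilde f)^{-1}$ and (P3), and exchange $p$ and $q$.

For a section, let $j$ be the first index in its residue class with $\tilde f_j\neq0$. Select the columns $1+\ell k$ and rows $1+j+\ell k$, for $0\le k<\lfloor(N-j)/\ell\rfloor$. They form the Toeplitz matrix of the normalized section. The selected indices begin and end at bounded distance from $1$ and $N$, so the section is balanced by (P2).

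Finally, let $\lambda\ne0$ be a pole. By (P2), (P3) and (5), the scaled corner from Lemma 3.3 and its inverse have norm at most $e^{o(N)}$. Its weights are $e^{o(N)}$, so $\|C_Nu\|=e^{o(N)}$. Therefore $|\lambda|=1$.

Thus every balanced function has the form (3). If the exponential bound in part 1 fails, then $\chi_N=e^{o(N)}$ along a subsequence. In that case $h$ is balanced with unit weights, so it is a network model.

**Lower bound in part 2.** Suppose $\chi_N^*=e^{o(N)}$ along a subsequence and $h$ is not a monomial. Write $h=z^sf(z^\ell)$, where $f(0)\neq0$ and the exponents occurring in $f$ have greatest common divisor one. By (P2), $f$ satisfies (5) for some weights. After replacing $f$ by $f(rz)$ or $1/f(rz)$, we may also assume that it has a pole on the unit circle. It suffices to show that $f$ is balanced.

Normalize the weights so that $p_1=1$. Applying (P2) and (P3) to $1\times1$ submatrices gives $q_{j+k}/p_j=e^{o(N)}$, uniformly in $j$, for each fixed $k$ with $f_k\ne0$. Taking $k=0$ as well, we get $p_{j+k}/p_j=e^{o(N)}$.

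Write $1$ as a fixed signed sum of such exponents. Take the positive steps first near the left end, and the negative steps first near the right end. This shows that the first weights are $e^{o(N)}$ and the last weights are $q_Ne^{o(N)}$. Lemma 3.3 with $|\lambda|=1$ then gives $q_N=e^{o(N)}$. So $f$ is balanced. ∎

## 4 Douglas–Rachford Splitting on Long Records

Let $w=(u,t,x)$. Let $\mathcal A$ be the affine set defined by (1), and let $W$ be its direction space. Regard $\rho$ as a function of $w$. Algorithm 1 of [11] is

$$
w^{k+1}=\operatorname{proj}_{\mathcal A}(w^k-\tau\zeta^k),\qquad
\zeta^{k+1}=\operatorname{prox}_{\sigma\rho^*}\!\big(\zeta^k+\sigma(2w^{k+1}-w^k)\big). \tag{6}
$$

Fix $\sigma,\tau>0$ with $\sigma\tau\le1$. Assume that the primal-dual solution set

$$
\Sigma=\{(w,\zeta):w\in\mathcal A,\ \zeta\in W^\perp\cap\partial\rho(w)\}
$$

is nonempty. The *rate* of a run $\eta^k=(w^k,\zeta^k)$ is $\limsup_k\operatorname{dist}(\eta^k,\Sigma)^{1/k}$.

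**Theorem 4.1.** *Let $(G,H)$ be detectable.*

1. *If the losses are piecewise linear-quadratic (PLQ), with nonzero curvatures in $[\Lambda^{-1},\Lambda]$, then every run has rate at most $1-1/(C\chi_N^2)$. Here $C$ depends only on $G,B,H,\Lambda,\sigma,\tau$.*
2. *If all coordinates carry a Huberized Vapnik loss and $\chi_N^2\ge4\tau(1+\sigma)/\sigma$, then some data and starting point give rate at least $1-2\tau/\chi_N^2$.*

In the worst case, each asymptotic digit of accuracy therefore costs $\Theta(N^2)$ iterations for a network model other than a monomial. It costs exponentially many for every scalar model outside (3).

We need an error bound, proved in the Appendix. Let $\Sigma_0$ be the set of pairs $(e,\psi)$ with $e\in\xi+L$ and $\psi\in L^\perp\cap\partial\rho(e)$.

**Lemma 4.2.** *For losses as in part 1, let $\psi\in\partial\rho(e)$ and $\delta=\operatorname{dist}(e,\xi+L)+\operatorname{dist}(\psi,L^\perp)$. If $\delta$ is below a positive threshold depending on the problem, then for every $(e^*,\psi^*)\in\Sigma_0$,*

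$$
\operatorname{dist}((e,\psi),\Sigma_0)^2\le C\chi_N^2\big(\delta^2+\Lambda\langle e-e^*,\psi-\psi^*\rangle\big),
$$

*with an absolute constant $C$.*

*Proof of Theorem 4.1.* Choose $K$ with $G-KH$ stable. On $W$ we have $x_k=(G-KH)x_{k-1}+Bu_k-Kt_{k-1}$, with $t_0=0$. Hence, uniformly in $N$,

$$
\|w\|\le C\|(u,t)\|\qquad(w\in W). \tag{7}
$$

Put

$$
V=\begin{pmatrix}\tau^{-1}\mathrm{Id}&-\mathrm{Id}\\-\mathrm{Id}&\sigma^{-1}\mathrm{Id}\end{pmatrix}\succeq0,\qquad (r_1,r_2)=V(\eta^k-\eta^{k+1}).
$$

Iteration (6) says that $\zeta^{k+1}-r_1\in W^\perp$ and $\zeta^{k+1}\in\partial\rho(w^{k+1}+r_2)$. In particular $\zeta^{k+1}=(\psi,0)$. Let $e$ be the $(u,t)$ part of $w^{k+1}+r_2$. For every $\eta^*\in\Sigma$, expanding the square gives

$$
\|\eta^k-\eta^*\|_V^2-\|\eta^{k+1}-\eta^*\|_V^2=\|\eta^k-\eta^{k+1}\|_V^2+2\langle e-e^*,\psi-\psi^*\rangle. \tag{8}
$$

Both terms on the right are nonnegative, so they tend to zero. By (7), $\delta\le C\|(r_1,r_2)\|\le C\|\eta^k-\eta^{k+1}\|_V$.

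Set $d_k=\inf_{\eta^*\in\Sigma}\|\eta^k-\eta^*\|_V$. For large $k$, Lemma 4.2 with (7) and (8) gives

$$
\|V\|^{-1}d_{k+1}^2\le\operatorname{dist}(\eta^{k+1},\Sigma)^2\le C\chi_N^2(d_k^2-d_{k+1}^2).
$$

This proves part 1.

For part 2, let $D$ be the coordinate projector onto a basis $I$ attaining $\chi_N$. Let $P$ be the orthogonal projector onto $W$. The least eigenvalue $\mu$ of $PD$ on $W$ satisfies $0<\mu\le\chi_N^{-2}$. Let $v$ be an eigenvector.

Choose $e_i^*=\pm\epsilon$ with $e_i^*v_i\ge0$ on $I$, and $e_i^*=0$ elsewhere. For $\xi=e^*$, the point $w^*=(e^*,0)$ is optimal, and the only dual solution is $\zeta^*=0$.

Since $\mu\le\sigma/(4\tau(1+\sigma))$, comparing the two sides at the endpoints shows that

$$
(1-\lambda)\big((1+\sigma)\lambda-1\big)=\sigma\tau\mu(2\lambda-1)
$$

has a root $\lambda\in[1-2\tau\mu,1)$. Put $b=(1-\lambda)/(\tau\mu)$. For small $s>0$, define

$$
w^k=w^*+s\lambda^kv,\qquad \zeta^k=\zeta^*+s\lambda^kb\,Dv. \tag{9}
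$$

The first equation in (6) holds by the choice of $b$. The second requires $\zeta^{k+1}=\nabla\rho(\bar w)$, where $\bar w=2w^{k+1}-w^k+(\zeta^k-\zeta^{k+1})/\sigma$. The equation for $\lambda$ gives $D(\bar w-w^*)=\zeta^{k+1}-\zeta^*$. So the coordinates in $I$ lie in the quadratic pieces, the other residuals lie in the dead zone, and the requirement holds. The run (9) has rate $\lambda$. ∎

## 5 Navigation and Time Series Models

The table applies Theorem 3.2, ignoring gains and delays. The last three rows are models from [11]. They fail both criteria because they have multiple poles or poles of different moduli.

| Model | $h(z)$ | $\chi_N$ | $\chi_N^*$ |
|---|---|---|---|
| Random walk, possibly seasonal | $1/(1-z^d)$ | linear | $O(N)$ |
| Dummy-variable seasonal, $d\ge2$ | $(1-z)/(1-z^d)$ | linear | $O(N)$ |
| Trapezoidal integrator | $(1+z)/(1-z)$ | linear | $O(N)$ |
| AR(1), $\phi\neq0,\pm1$ | $1/(1-\phi z)$ | exponential | $O(N)$ |
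| DC motor | $\frac{0.62+0.55804z}{(1-z)(1-0.7z)}$ | exponential | exponential |
| Constant-velocity particle | $1/(1-z)^2$ | exponential | exponential |
| Navigation, noise to position | $(1+4z+z^2)/(1-z)^3$ | exponential | exponential |

**Cycles.** The undamped cycle $1/(1-2z\cos\omega+z^2)$, with $0<\omega<\pi$, is a network model exactly for periods $3$, $4$ and $6$. Indeed, the nonzero coefficients of a network model vanishing at infinity have equal modulus, which forces $2\cos\omega\in\{0,\pm1\}$. The three cases are $(1-z)/(1-z^3)$, $1/(1+z^2)$ and $(1+z)/(1+z^3)$.

**Several Channels.** By (P2), a model is exponential as soon as one nonzero entry of its transfer matrix fails (3). Adding accelerometers therefore does not repair the navigation model. Nor does making the particle's covariance nonsingular, since some entry keeps a double pole.

## 6 Analysis of the Huber Smoother

Theorem 3.2 concerns the worst loss. For the particle model, the Huber loss is already enough. Let $x_k$ now denote position, with $x_{-1}=x_0=0$, and put $\Delta x_k=x_{k-1}-2x_k+x_{k+1}$. After eliminating velocity and shifting indices, the smoother minimizes

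$$
\sum_{k=0}^{N-1}\rho_{\kappa_1}(u_k)+\sum_{k=1}^N\rho_{\kappa_2}(t_k),\qquad u_k=\gamma\Delta x_k,\quad t_k=y_k-x_k, \tag{10}
$$

where $\gamma>0$ is a ratio of noise scales.

**Theorem 6.1.** *Suppose $\gamma\kappa_1>\kappa_2$.*

1. *For every large $N$ there is a record, generated with errors bounded independently of $N$, with the following property. Changing one measurement at a time $O(1)$ by $O(2^{-N/3})$ moves the estimate at a time $N-O(1)$ by $\kappa_2$. Both estimates are unique. On this record, some run of (6) has rate at least $1-O(4^{-N/3})$.*
2. *Let the true errors be independent standard Gaussians. There is $\nu>0$ such that, with probability tending to one, the following holds for some times $j<k$. There is a change of $y_j$ by at most $N^{-\nu}$ such that all minimizers $\hat x$ before the change and $\hat x'$ after it satisfy $|\hat x_k-\hat x'_k|\ge\kappa_2/2$.*

*Proof of part 1.* Scale so that $\kappa_2=1$, and put $r=\gamma\kappa_1>1$. A trajectory is optimal exactly when

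$$
\Delta p_k=q_k\quad(1\le k\le N),\qquad p_k=\mathrm{clip}_r(\gamma u_k),\quad q_k=\mathrm{clip}_1(t_k), \tag{11}
$$

with $p_N=p_{N+1}=0$.

We construct $p$ first, using a shifted time axis. For $k=0,\dots,3m+12$, let the numbers $3(r-p_k)$ be

$$
\underbrace{0,1,2,\ \dots,\ 0,1,2}_{m\text{ blocks}},\ \ 0,1,5,6,4,5,3,4,2,3,1,2,0.
$$

On each side, let $p$ fall linearly to zero in $\lceil4r\rceil$ steps and stay there. Set $q=\Delta p$. Taking second differences shows that $p=r$ on $S_u$ and $|q|=1$ on $S_t$, where

$$
S_u=\{0,3,\dots,3m,\,3m+12\},\qquad S_t=\{1,\dots,3m+11\}\setminus\{1,4,\dots,3m-2\}.
$$

Off $S_t$ we have $|q|\le11/12$. Off $S_u$, the values $|p|$ stay below $r$ by a fixed margin, since $r-2>-r$.

Choose $m=N/3-O(1)$ so that the pattern fits inside the record. Generate $x^0$ and $y$ from the errors

$$
\bar u=p/\gamma+2\gamma\mathbf 1_{S_u},\qquad \bar t=q+2q\mathbf 1_{S_t}. \tag{12}
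$$

Then $x^0$ satisfies (11).

Let $f$ be the linear spline with knots $S_u$ that vanishes outside $(0,3m+12)$ and has $f_{3j}=(-2)^{j-m}$ for $1\le j\le m$. It vanishes at $4,7,\dots,3m-2$. It also satisfies $|f|\le1$, $|\Delta f|\le1$ and $|f_1|=2^{1-m}/3$.

Add $f_1$ to $y_1$, and add $f$ to $x^0$. The only residuals that change lie in the linear pieces of the loss, and they stay strictly inside those pieces. So $x^0+f$ is optimal for the new data, and $f_{3m}=1$.

For uniqueness, note that every sequence $v$ satisfies

$$
v_{3j+3}=-2v_{3j}+3v_{3j+1}+2\Delta v_{3j+1}+\Delta v_{3j+2}. \tag{13}
$$

If $v=0$ off $S_t$ and $\Delta v=0$ off $S_u$, then (13) makes $v$ vanish at every knot, so $v=0$. Hence (10) has a positive definite Hessian at both minimizers.

Finally, let $D$ project onto the residuals outside $S_u$ and $S_t$. Near the solution, $\nabla\rho(w)=\zeta^*+D(w-w^*)$. Testing with $f$ shows that the least eigenvalue of $PD$ on $W$ lies in $(0,4^{-m}]$. The run (9) gives the stated rate. ∎

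Part 2 is proved in the Appendix.

## 7 Discussion

Among time-invariant scalar models, only those of the form (3) avoid exponential ill-conditioning for every convex loss. Diagonal rescaling adds their damped and amplified versions, and nothing else.

For several channels we have only a necessary condition. We also have not classified the models that are well conditioned for one prescribed pair of Huber thresholds; Theorem 6.1 treats the particle model. The rates in Theorem 4.1 are asymptotic worst-case rates, so they are compatible with the fast convergence observed on particular records in [11].

## Appendix

### A.1 Proof of Theorem 3.1

Let $e'$ be the point of $S(\xi')$ nearest to $e$. Put $d=e'-e$ and $\delta=\xi'-\xi$. Let $\mathcal K$ be the closed cone of vectors $v$ such that $v_id_i>0$ whenever $v_i\neq0$.

Suppose $0\ne v\in L\cap\mathcal K$. For small $s>0$, convexity in each coordinate gives

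$$
\rho(e+sv)+\rho(e'-sv)\le\rho(e)+\rho(e').
$$

Then $e'-sv\in S(\xi')$ is nearer to $e$, a contradiction. So the polyhedron $(\delta+L)\cap\mathcal K$, which contains $d$, is bounded.

The zero coordinates of any vertex contain a basis $I$, so that vertex equals $(\mathrm{Id}-\Pi_I)\delta$. By (P1) and convexity, $\|d\|\le\chi_N\|\delta\|$. This argument works for any nontrivial subspace, including $L^\perp$.

For equality, choose $I$ and a unit vector $\delta$ such that $d=(\mathrm{Id}-\Pi_I)\delta$ has norm $\chi_N$. Set $e_i=\pm\epsilon$ with $e_i(\Pi_I^Td)_i\le0$ on $I$, and $e_i=0$ elsewhere. Take $\xi=e$ and $\xi'=e+s\delta$, with $s>0$ small.

Both $e$ and $e+sd$ have zero loss. Every point of $S(\xi')$ is therefore $e+sd+v$, with $v\in L$ and $e_iv_i\le0$ on $I$. Since $\Pi_I^Td$ is supported on $I$, we get $\langle d,v\rangle=\langle\Pi_I^Td,v\rangle\ge0$. Hence $\operatorname{dist}(e,S(\xi'))=s\chi_N$.

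Finally, take least squares weights equal to one on $I$ and tending to zero elsewhere. The solution maps converge to $\mathrm{Id}-\Pi_I$. ∎

### A.2 Proof of Lemma 3.3

Write $f=b/a$ in lowest terms, and let $n=\deg a$. Identify $\mathbb R^n$ with the polynomials of degree less than $n$. Then $C_Nu$ lists the coefficients of $uf$ in degrees $N-n,\dots,N-1$.

If these vanish and $N$ is large, the recurrence defined by $a$ makes all later coefficients vanish. Then $a$ divides $ub$, so $u=0$. Thus $C_N$ is invertible.

Let $a_1$ be the real irreducible factor of $a$ with root $\lambda$, and take $u=a/a_1$. For large $k$, the coefficients of $uf=b/a_1$ are $\operatorname{Re}(A\lambda^{-k})$ with $A\neq0$, where $A$ is real if $\lambda$ is. Any $\deg a_1$ consecutive coefficients have norm comparable to $|\lambda|^{-k}$. ∎

### A.3 Proof of Lemma 3.4

Write $f_k^+$ and $f_k^-$ for the coefficients of $z^k$ in the expansions of $f$ at $0$ and at $\infty$. A section $\phi$ of $f$ satisfies

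$$
z^j\phi(z^\ell)=\frac1\ell\sum_{\omega^\ell=1}\omega^{-j}f(\omega z).
$$

Therefore $\phi^\pm_k=f^\pm_{j+\ell k}$ for both signs.

By closure under reciprocals, the nonzero zeros of $f\in\mathcal F$ also lie on the unit circle. A real polynomial with all roots on the circle equals its reversal up to sign. Hence $f(z)=\varepsilon z^Mf(1/z)$ for some $\varepsilon=\pm1$ and $M\in\mathbb Z$. Equivalently,

$$
f_k^-=\varepsilon f^+_{M-k}\qquad(k\in\mathbb Z). \tag{14}
$$

Here $M$ is the sum of the first index where $f^+\ne0$ and the last index where $f^-\ne0$. The coefficients at these two indices have equal modulus.

Let $h\in\mathcal F$. The form (3) is preserved by monomial factors and reciprocals. So we may assume that $h=b/a$ in lowest terms, with $a(0)b(0)\neq0$, $\deg b\le\deg a$ and $\deg a\ge1$. Then $h_k^+=0$ for $k<0$, and $h_k^-=0$ for $k>0$.

Put $\bar h=h^+-h^-$. This sequence is nonzero and satisfies the reversible recurrence $a*\bar h=0$ on all of $\mathbb Z$. Its support is therefore unbounded in both directions.

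**Step 1: $\bar h$ is periodic, and its nonzero values have equal modulus.** Take $i<0<j$ in the support of $\bar h$. Consider the section with step $j-i$ and offset $j$. Its first nonzero coefficient at $0$ is $\bar h_j$, and its last nonzero coefficient at $\infty$ is $-\bar h_i$. By (14), $|\bar h_i|=|\bar h_j|$.

So $\bar h$ takes finitely many values, and the reversible recurrence makes it periodic. Periodicity extends the equality of moduli to index $0$, if that index is in the support.

**Step 2: there are $d$ and $\sigma=\pm1$ such that $\bar h_{k+d}=\sigma\bar h_k$ and any $d$ consecutive indices contain exactly two support points.** Let $0<i<j$ be consecutive support points. Choose $\ell>j$ congruent to $1$ modulo the period. The section $\phi$ with step $\ell$ and offset $j$ has

$$
\phi_k^+=\bar h_{j+k}\mathbf 1_{k\ge0},\qquad \phi_k^-=-\bar h_{j+k}\mathbf 1_{k<0}.
$$

It satisfies (14) with $M=i-j$. Hence $\bar h_{i+j-k}=\pm\bar h_k$ for all $k$, with a fixed sign.

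Apply this to both adjacent pairs among three consecutive positive support points $i_0<i_1<i_2$. The two reflections compose to translation by $d=i_2-i_0$, which proves the claim.

**Step 3: unequal degrees.** If $\deg b<\deg a$, then $h_0^-=0$, so $h=\sum_{k\ge0}\bar h_kz^k$. By Steps 1 and 2, this equals $g(z^s\pm z^{s'})/(1-\sigma z^d)$ with $s<s'$. This has the form (3).

**Step 4: equal degrees and $\varepsilon=-1$.** For equal degrees, $M=0$ and $\bar h_{-k}=-\varepsilon\bar h_k$. Normalize $h(0)=1$, and let $m$ be the least positive support point of $\bar h$.

If $\varepsilon=-1$, then $\bar h$ is even and $\bar h_0=2$. The points $-m,0,m$ are consecutive in its support, so $d=2m$ and $\sigma=1$. With $\alpha=\bar h_m/2=\pm1$, we obtain

$$
h=1+2\sum_{k\ge1}\alpha^kz^{km}=\frac{1+\alpha z^m}{1-\alpha z^m}.
$$

**Step 5: equal degrees and $\varepsilon=1$ cannot occur.** Keep the normalization of Step 4. Now $\bar h$ is odd, and $-m,m,d-m$ are consecutive support points. Thus $p=d-2m\ge1$ and $\bar h_{d-m}=-\sigma\bar h_m$. With $t=\bar h_m\neq0$,

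$$
h=1+t\phi,\qquad \phi=\frac{z^m(1-\sigma z^p)}{1-\sigma z^{p+2m}}.
$$

The reciprocal also has equal degrees and $\varepsilon=1$, and it begins $1-tz^m$. So $1/h=1-t\phi_1$, where $\phi_1$ has the same form as $\phi$, with parameters $m,p_1,\sigma_1$.

Multiplying the two expressions gives $1/\phi_1-1/\phi=t$. Since

$$
\frac1\phi=z^m+\frac{z^{-m}-z^m}{1-\sigma z^p},
$$

it follows that

$$
\frac1{1-\sigma_1z^{p_1}}-\frac1{1-\sigma z^p}=\frac{tz^m}{1-z^{2m}}.
$$

Exchanging $h$ and $1/h$ if necessary, assume $p\le p_1$. The left side is nonzero, so its lowest term is $-\sigma z^p$ or $-2\sigma z^p$. Hence $p=m$ and $t=-\nu\sigma$, with $\nu\in\{1,2\}$. Writing $w=\sigma z^m$, we get

$$
h=1-\frac{\nu w}{1+w+w^2}=1-\frac{\nu(w-w^2+w^3)}{1+w^2+w^4}.
$$

The section with step $2m$ and offset $0$ is

$$
f(z)=\frac{1+(1+\nu)z+z^2}{1+z+z^2}\in\mathcal F.
$$

If $\nu=2$, then $f$ has a zero off the unit circle. If $\nu=1$, then $1/f$ has a double pole at $-1$. Its coefficients are then unbounded, contradicting Step 1 for $1/f$. ∎

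### A.4 Proof of Lemma 4.2

The graph of each scalar subdifferential is a finite union of closed segments, possibly unbounded. Each segment is horizontal, vertical, or slanted with slope in $[\Lambda^{-1},\Lambda]$. Call a product of such segments a cell.

Disjoint polyhedra have positive distance. So, for small $\delta$, a cell containing $(e,\psi)$ also contains some $(e^\circ,\psi^\circ)\in\Sigma_0$. Let $J$ be the set of its slanted coordinates.

Let $\mathcal B$ be the box in which the horizontal coordinates range over their segments and all others equal those of $e^\circ$. Every point of $\mathcal B\cap(\xi+L)$ is optimal, with multiplier $\psi^\circ$. Replacing $e_J$ by $e^\circ_J$ moves $e$ into $\mathcal B$. Theorem 3.1, applied to the indicator of $\mathcal B$, gives

$$
\operatorname{dist}(e,S(\xi))\le\chi_N\delta+(1+\chi_N)\|(e-e^\circ)_J\|.
$$

The same argument, with $L^\perp$ and the vertical segments, bounds the distance from $\psi$ to the dual solutions. As for any convex saddle-point problem, $\Sigma_0$ is the product of the primal and dual solution sets.

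It remains to show that

$$
\|(e-e^\circ)_J\|^2+\|(\psi-\psi^\circ)_J\|^2\le2\Lambda\sum_{i\in J}(e_i-e_i^\circ)(\psi_i-\psi_i^\circ)\le2\Lambda\langle e-e^*,\psi-\psi^*\rangle.
$$

The first inequality follows from the slope bounds.

For the second, the product structure puts $(e_i^*,\psi_i^\circ)$ and $(e_i^\circ,\psi_i^*)$ on the $i$th graph. Suppose $i\in J$ and $e_i>e_i^\circ$. Compare these two points with points of the slanted segment tending to $(e_i^\circ,\psi_i^\circ)$. Monotonicity gives $e_i^*\le e_i^\circ$ and $\psi_i^*\le\psi_i^\circ$, which proves the inequality for this term. The case $e_i<e_i^\circ$ is symmetric, and all remaining terms on the right are nonnegative. ∎

### A.5 Proof of Theorem 6.1, part 2

We keep the scaling and notation of part 1. Scaling changes the Gaussian variances only by a fixed factor. For sequences $a,v$, we use the identity

$$
W_k=a_kv_{k+1}-a_{k+1}v_k,\qquad E_k:=W_k-W_{k-1}=a_k\Delta v_k-v_k\Delta a_k. \tag{15}
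$$

**Step 1: a crude error bound.** Suppose all true errors are bounded by $M\ge1$. Let $\hat x$ be a minimizer, with multipliers $\hat p,\hat q$ from (11). Apply (15) with $a=\hat p$ and $v=\hat x-x^{\rm true}$.

We have $\hat p_k\Delta\hat x_k\ge0$ and $\hat q_k\hat t_k\ge|\hat t_k|-1$. Hence

$$
E_k\ge|v_k|-CM,\qquad |W_k|\le r(|v_k|+|v_{k+1}|),\qquad W_{-1}=W_N=0.
$$

Fix $j$ and put $\omega_k=(1+\frac1{4r})^{-|k-j|}$. Summation by parts gives $\sum\omega_kE_k\le\frac12\sum\omega_k|v_k|$. Therefore $|v_j|\le CM$.

With probability tending to one we may take $M=\log N$. This remains true after changing any one measurement by at most one.

**Step 2: the pattern occurs.** Let $n=C_1m$, where the integer $C_1\ge4$ is fixed in Step 3. Consider a window with coordinates $u_k$ for $|k|<2n$ and $t_k$ for $|k|\le2n$.

Define $Uv=(\gamma\Delta v,-v)$, and let $S$ consist of the coordinates $S_u$ and $S_t$. By (13), $\operatorname{ran}U\cap\mathbb R^S=\{0\}$. Let $Z=(\operatorname{ran}U+\mathbb R^S)^\perp$.

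Fix a small constant $\delta>0$. Call the window *good* if its true errors have the form

$$
(\bar u,\bar t)+\phi+s+Uv,\qquad \phi\in Z,\quad s\in\mathbb R^S,\quad \|\phi\|_\infty,\|s\|_\infty,\|v\|_\infty\le\delta,
$$

with $(\bar u,\bar t)$ from (12).

Vaaler's theorem [20] states that every central $l$-dimensional section of a cube of side $2\delta$ has volume at least $(2\delta)^l$. The good set therefore has volume at least

$$
(2\delta)^{8n}\det(U_{S^c}^TU_{S^c})^{1/2}\ge(2\delta)^{8n}\min(1,\gamma)^{4n+1},
$$

where $U_{S^c}$ consists of the rows outside $S$. The last inequality is Cauchy–Binet, since a nonzero maximal minor is an integer times a power of $\gamma$.

The good set lies in a fixed cube, where the Gaussian density is at least $e^{-Cn}$. So a window is good with probability at least $e^{-C_2m}$. Take $m=\lfloor(\log N)/(2C_2)\rfloor$. There are $\Omega(N/\log N)$ independent windows, so some window is good with probability tending to one.

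On a good window, $x^0=x^{\rm true}-v$ has residuals $(\bar u,\bar t)+\phi+s$. For small $\delta$, they lie in the same pieces of the loss as (12), with a fixed margin. Their gradient is $(p/\gamma,q)+\phi$, which is orthogonal to $\operatorname{ran}U$. Thus the multipliers of $x^0$ satisfy $\Delta p^0_k=q^0_k$ for $|k|\le2n-2$. The same holds for $x^0+f$ after $f_1$ is added to $y_1$.

**Step 3: data outside the window have little effect.** Let $\hat x$ be any minimizer on the full record. Apply (15) with $a=\hat p-p^0$ and $v=\hat x-x^0$. Inside the window,

$$
E_k=a_k\Delta v_k+(\hat q_k-q_k^0)(\hat t_k-t_k^0).
$$

Both terms are nonnegative, so $W$ is nondecreasing. The first term is at least $a_k^2/\gamma^2$.

Put $\Phi(b)=\min(b^2,|b|)$. By the fixed margins, the first term is also at least $\Phi(\Delta v_k)/C$ off $S_u$. The second is at least $\Phi(v_k)/C$ off $S_t$. Since $|a_k|\le2r$, whenever $k,k+1\notin S_t$ we get

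$$
|W_k|\le C(E_k+E_{k+1})=C(W_{k+1}-W_{k-1}).
$$

So a positive value of $W_n$ grows geometrically toward the right end of the window. A negative value of $W_{-n}$ grows geometrically in modulus toward the left end. Step 1 bounds $|W|$ by $C\log N$. Hence

$$
\sum_{-n<k\le n}E_k=W_n-W_{-n}\le Ce^{-n/C}\log N,
$$

with $C$ independent of $C_1$. Choose $C_1$ so that $e^{-n/C}\le8^{-m}$.

On the pattern, $|v_k|$ off $S_t$ and $|\Delta v_k|$ off $S_u$ are now $O((8^{-m}\log N)^{1/2})$. By (13),

$$
|\hat x_{3m}-x^0_{3m}|=O\big((2^{-m}\log N)^{1/2}\big)=o(1).
$$

The same argument for the changed data gives $\hat x'_{3m}=x^0_{3m}+1+o(1)$, for every minimizer $\hat x'$. The measurement was changed by $|f_1|\le2^{-m}$, which is at most $N^{-\nu}$ for a suitable $\nu>0$. ∎
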